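# Root-$N$ Inference for Design-Constrained Optimal Transport Bounds via One Lipschitz Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) gives bounds on causal quantities that the data do not identify. The main theorem of *Partial Identification via Optimal Transport under Complex Constraints on Treatments and Potential Outcome Measures* asserts that a multi-arm, mirror-relaxed OT bound is Hadamard differentiable, and that its cross-fitted dual estimator is $\sqrt N$-asymptotically normal. As printed, that theorem is false. We make four repairs, justify each by an example, and give a short proof of the repaired theorem. One Lipschitz estimate and one application of Hahn–Banach yield strong duality, dual attainment and differentiability together. The central limit theorem then follows from an exact three-term identity. The proof covers any number of arms, unbounded costs, and equality and inequality design constraints. It does not invoke a transport duality theorem, an envelope theorem or the functional delta method.

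## 1 INTRODUCTION

An experiment reveals the law of each potential outcome but never their joint law. Minimizing a cost over all compatible joint laws gives a partial-identification bound, and covariates tighten it, either by conditioning (Ji et al., 2023) or through a mirror penalty (Lin et al., 2025). The paper named in the abstract, cited below as [PIOT], extends the mirror relaxation to competing arms with different outcome spaces. Its main result is the differentiability and central limit theorem (CLT) of its Theorem 2, which rests on the duality of its Theorem 1.

A first obstacle to a simple proof is the statement. The printed dual can have the wrong value, and the printed rate condition allows a bias larger than $N^{-1/2}$. The printed variance depends on an arbitrary constant, and a moment condition is missing. **We therefore cannot prove the theorem as printed.** We prove its three conclusions (differentiability, consistency and asymptotic normality) after the repairs listed in Section 2.

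A second obstacle is the machinery. The argument in [PIOT] combines Fenchel–Rockafellar duality, a Danskin envelope argument, continuity of the dual optimizer in the data law, and a debiased-learning remainder bound. The last two are asserted without proof. The nearest rigorous results treat other estimators, with two marginals and no design constraints. For bounded costs, Hundrieser et al. (2022) use Kantorovich duality, compactness of the potentials and the functional delta method. For the quadratic cost, Manole et al. (2024) use regularity of the Brenier potential.

We work with the primal value as a convex function of the marginals, and so never follow an optimizer as the law varies. This note contributes (i) a Lipschitz estimate for that function, which gives duality and differentiability in one step; (ii) a proof of the CLT, with a necessary and sufficient condition for it; and (iii) counterexamples to the printed statement. Smoothness of the costs and the Slater condition drop out of the hypotheses of the main theorem. Curvature is used only in the rate alternative.

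Several ideas are borrowed. Beiglböck et al. (2012) apply Hahn–Banach to the value as a function of the marginal densities. Thinning a plan, completing it by a product, and testing on the set where feasibility fails also appear there. That potentials are subgradients is classical (Santambrogio, 2015, §7.2). Moameni & Temgoua (2026) deduce dual attainment from Kantorovich duality under the interior condition (S) below, for two marginals and bounded continuous equality constraints. Holdout evaluation of feasible duals follows Ji et al. (2023), and the cross-fitting step is standard (Chernozhukov et al., 2018). Our treatment of maximizing sequences is the argument of Šmulian's lemma, and the quadratic bound on the gap adapts the semi-dual stability of Hütter & Rigollet (2021).

## 2 PRELIMINARIES

The arms are $a\in\{0,\dots,K\}$, with $K\ge1$. In arm $a$ we observe $s_a=(z_a,x_a)$, where $z_a=g_a(Y(a))$ is the embedded outcome and $x_a$ the covariate. It takes values in a Polish space and has law $P_a$. We write $\mu f=\int f\,d\mu$. For tuples of functions $f_a,k_a\in L^2(P_a)$, put
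$$\langle f,k\rangle=\sum_a\operatorname{Cov}_{P_a}(f_a,k_a),\qquad \|f\|^2=\langle f,f\rangle .$$
The mean-zero tuples form a Hilbert space $H$, the tangent space used in [PIOT]. Bounded tuples are dense in $H$.

### 2.1 THE BASELINE STATEMENT

The dual of [PIOT] uses potentials $\varphi_a(z_a)$ subject to
$$\sum_a\varphi_a(z_a)+\eta\psi(x)\le L(z)+\eta\Delta_{\rm multi}(x),$$
where the auxiliary function $\psi$ dominates a linear combination of the design moments. Its Theorem 2 assumes smooth costs, a unique and strongly curved dual optimizer, a Slater condition, and i.i.d. sampling within arms. It also assumes that the fitted potentials are feasible, and either converge in $L^2$ at rate $o_{\mathbb P}(N^{-1/4})$ or lie in Donsker classes. We make four repairs.

1. Each potential may depend on $(z_a,x_a)$, and $\psi$ is eliminated (Example 1).
2. The limiting variance is the usual $(K+1)$-sample variance (Example 2).
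3. In the rate alternative, the $N^{-1/4}$ rate applies to slopes, and the fit must leave no unused slack (Examples 3 and 4).
4. The cost and the constraints have a square-integrable envelope (Example 5).

## 3 OUR FRAMEWORK

**The value.** We take the assignment kernels as given, as in the experiments of [PIOT], and normalize the mirror marginals as in its Remark 1. Mirror consistency then says that the $a$-th marginal of the coupling is $P_a$. Write $s=(s_0,\dots,s_K)$ and
$$c(s)=L(z_0,\dots,z_K)+\eta\,\Delta_{\rm multi}(x_0,\dots,x_K).$$
The remaining design constraints are $m\ge0$ moment conditions. After absorbing their right-hand sides into $h=(h_1,\dots,h_m)$, they read $\pi h\in\mathcal Q$, where $\mathcal Q=(-\infty,0]^{\mathcal J_\le}\times\{0\}^{\mathcal J_=}$.

For $k\in H$, let $\Pi(k)$ be the set of probability measures with marginals $(1+k_a)P_a$. For $\beta\in\mathbb R^m$, define
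$$V(k,\beta)=\inf\{\pi c:\ \pi\in\Pi(k),\ \pi h\in\beta+\mathcal Q\},\qquad \inf\emptyset=+\infty .$$
Mixing couplings shows that $V$ is convex. The value map is $k\mapsto V(k,0)$, and the bound of interest is $\Theta=V(0,0)$.

**The dual.** For a pair $v=(\varphi,\Lambda)$ with $\varphi_a\in L^2(P_a)$ and $\Lambda\in\mathbb R^m$, define the objective and the slack by
$$D(v)=\sum_aP_a\varphi_a,\qquad r_v(s)=c(s)+\Lambda\cdot h(s)-\sum_a\varphi_a(s_a).$$
Call $v$ *feasible* if $\Lambda\cdot y\le0$ for all $y\in\mathcal Q$, and $r_v\ge0$ almost surely under every law whose marginals are absolutely continuous with respect to the $P_a$. The dual problem maximizes $D$ over feasible pairs. Integrating $r_v\ge0$ gives weak duality:
$$V(k,0)\ \ge\ D(v)+\langle\varphi,k\rangle\qquad(v\text{ feasible},\ k\in H).\tag{1}$$

**Remark 1** (Pointwise feasibility). The usual convention asks for $r_v\ge0$ everywhere and lets potentials equal $-\infty$ on null sets. It gives the same feasible pairs up to null sets, hence the same notion of uniqueness.

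To see this for continuous $c,h$, take a feasible $v$ and let $F_a$ be the support of the law of $(s_a,\varphi_a(s_a))$. The closed set $\{(s_a,t_a)_a:\sum_at_a\le c(s)+\Lambda\cdot h(s)\}$ has full measure under the product of these laws, so it contains $\prod_aF_a$. Now set $\varphi_a=-\infty$ wherever $(s_a,\varphi_a(s_a))\notin F_a$.

For merely Borel $c,h$, apply to $\{r_v<0\}$ the lemma of Kellerer (1984), in the form of Beiglböck et al. (2009, Proposition 2.1): a Borel set that is null for every coupling of the $P_a$ lies in $\bigcup_a\{s:s_a\in N_a\}$ for some $P_a$-null sets $N_a$. The proofs of Theorems 1 and 2 do not use this remark.

## 4 THEORETICAL RESULT

This section states the results. The proofs are in Appendices A–C.

**Assumption 1.**

(i) *(Envelope)* The functions $c,h$ are Borel, and $|c|+|h|\le W$, where $W(s)=\sum_aw_a(s_a)$ and $0\le w_a\in L^2(P_a)$.

(ii) *(Uniqueness)* The dual has a maximizer $v^\star=(\varphi^\star,\Lambda^\star)$. It is unique up to null sets and shifts $\varphi_a\mapsto\varphi_a+t_a$ with $\sum_at_a=0$.

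The costs of [PIOT] have Lipschitz gradients, so (i) holds if the $P_a$ have fourth moments and $h$ grows at most quadratically. The shifts in (ii) change neither $D$ nor $r_v$, so they must always be allowed.

### 4.1 DUALITY FROM A LIPSCHITZ ESTIMATE

Consider the Slater condition
$$V(0,\beta)<\infty\quad\text{for all }\beta\text{ near }0.\tag{S}$$
For inequality constraints this is condition (A4) of [PIOT], and for $m=0$ it follows from Assumption 1(i). We will show that it always follows from Assumption 1.

**Lemma 1** (Lipschitz estimate). *Suppose Assumption 1(i) and (S). There are $\delta,C>0$ such that*
$$V(k',\beta)\ \le\ V(k,0)+C\big(\|k-k'\|+|\beta|\big)\ <\ \infty$$
*whenever $k,k'\in H$ satisfy $|k_a|\le\frac12$ and $k'_a\ge-1$ for all $a$, and $\|k\|,\|k'\|,|\beta|\le\delta$.*

**Theorem 1** (Strong duality, attainment and directional derivatives). *Suppose Assumption 1(i) and (S). For every bounded $k^\circ\in H$ there is a feasible $v=(\varphi,\Lambda)$ with*
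$$D(v)=\Theta,\qquad \langle\varphi,k^\circ\rangle=\lim_{t\downarrow0}\frac{V(tk^\circ,0)-\Theta}{t}.$$
*In particular, by (1), the dual is attained and its value is $\Theta$.*

### 4.2 THE CROSS-FITTED DUAL ESTIMATOR

We observe independent i.i.d. samples of sizes $n_a$ from the $P_a$. Let $N=\min_an_a\to\infty$, with $N/n_a\to\kappa_a$. Split each sample into a fixed number $I\ge2$ of folds of asymptotically equal size, with empirical laws $\widehat P_{a,i}$. Let $\hat v^{(i)}$ be a feasible pair computed measurably from the data outside fold $i$. Define
$$\widehat\Theta=\frac1I\sum_{i,a}\widehat P_{a,i}\,\hat\varphi^{(i)}_a,\qquad G(v)=\Theta-D(v),\qquad G_N=\frac1I\sum_iG(\hat v^{(i)}).$$
The gap $G$ is nonnegative on feasible pairs, by (1). We drop the fold index when it plays no role, and write $\hat r,r^\star$ for the slacks of $\hat v,v^\star$.

**Assumption 2** (Learnability). Each fit satisfies one of the following.

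**(L1) Donsker alternative.** The fit maximizes the training objective $\sum_a\widehat P^{\rm tr}_a\varphi_a$, up to $o_{\mathbb P}(N^{-1/2})$, over a fixed class $\mathcal V\ni v^\star$ of feasible pairs. For each $a$, the class $\{\varphi_a:v\in\mathcal V\}$ is $P_a$-Donsker.

**(L2) Rate alternative.** The observations are Euclidean and $\|\hat\varphi-\varphi^\star\|=o_{\mathbb P}(1)$. Write $s=(s_0,s')$. There are a primal minimizer $\pi^\star$ and $\lambda>0$ such that, for $\pi^\star$-a.e. $s$:

- *(Curvature)* $r^\star(s_0,t)\ge|t-s'|^2/(2\lambda)$ for all $t$.
- *(No unused slack)* $\inf_t\hat r(s_0,t)=0$ and $\hat\Lambda\cdot\pi^\star h=0$.
- *(Rate)* The error $e=\hat r-r^\star$ satisfies $|e(s_0,t)-e(s)|\le\varepsilon(s)|t-s'|$ for all $t$, where $\|\varepsilon\|_{L^2(\pi^\star)}=o_{\mathbb P}(N^{-1/4})$.

The first item is the quadratic growth given by the strong $c$-convexity assumed in [PIOT]. The second holds if $\hat\varphi_0$ is the $(c+\hat\Lambda\cdot h)$-transform of the other potentials and nonbinding constraints receive multiplier zero. The third holds if $h$ is Lipschitz and both $|\hat\Lambda-\Lambda^\star|$ and the Lipschitz constants of $\hat\varphi_a-\varphi_a^\star$, $a\ge1$, are $o_{\mathbb P}(N^{-1/4})$.

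### 4.3 DIFFERENTIABILITY AND THE ROOT-$N$ LIMIT

**Theorem 2** (Theorem 2 of [PIOT], repaired). *Suppose Assumption 1.*

*(a) We have $D(v^\star)=\Theta$, and the value map is Hadamard differentiable at $(P_a)_a$. That is, if $t_n\downarrow0$, $k^n\to k$ in $H$ and $1+t_nk^n_a\ge0$, then*
$$\frac{V(t_nk^n,0)-\Theta}{t_n}\longrightarrow\langle\varphi^\star,k\rangle .$$

*(b) Under Assumption 2, $\widehat\Theta\to\Theta$ in probability and*
$$\sqrt N\,(\widehat\Theta-\Theta)\rightsquigarrow\mathcal N(0,\sigma^2),\qquad \sigma^2=\sum_a\kappa_a\operatorname{Var}_{P_a}(\varphi^\star_a).\tag{2}$$

*(c) For any feasible fits with $\|\hat\varphi-\varphi^\star\|=o_{\mathbb P}(1)$, the limit (2) holds if and only if $G_N=o_{\mathbb P}(N^{-1/2})$. If $\|\hat\varphi_a-\varphi_a^\star\|_{L^2(P_a)}=o_{\mathbb P}(1)$ for all $a$, then $\widehat\Theta$ is consistent in either case.*

Part (c) says exactly what remains true under the printed $L^2$ rate.

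**Remark 2** (Influence function). The influence function in arm $a$ is $\varphi^\star_a-P_a\varphi^\star_a$. Known design bounds contribute no further term. If the $j$-th bound is an unknown mean $P_af$, use the constraint function $h_j-f(s_a)$. The multiplier term $-\Lambda^\star_jf$ is then part of $\varphi_a^\star$.

## 5 COUNTEREXAMPLES

All examples have two arms of equal size, $m=0$, $\eta=1$ and $c=|s_0-s_1|^2$. In each, $P_0$ has a positive density on a convex set, and $P_1$ is its image under a positive definite matrix $M$. The potentials
$$\varphi_0^\star(s)=s\cdot(\mathrm{Id}-M)s,\qquad \varphi_1^\star(s)=s\cdot(\mathrm{Id}-M^{-1})s$$
have slack $|M^{1/2}s_0-M^{-1/2}s_1|^2$, which vanishes when $s_1=Ms_0$. They are therefore optimal, and the Brenier potential has constant Hessian $M$.

They are also unique up to shifts, by a standard argument. If $\varphi^\star+e$ is another optimizer, then $e_0(s)+e_1(Ms)=0$ almost surely. By Remark 1, $e_0(s)-e_0(t)\le|M^{1/2}(s-t)|^2$ for all $s,t$ in a set of full measure. That set is dense, so chaining short steps shows that $e_0$ is constant on it. Thus the smoothness, uniqueness and curvature hypotheses of [PIOT] hold.

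**Example 1** (The potentials must depend on the covariates). Let $P_0$ be a centered Gaussian law for $(z,x)\in\mathbb R^2$, with unit variances and correlation $3/5$. If $P_1=P_0$, then $\Theta=0$.

Now give $P_1$ correlation $-3/5$. In the coordinates $(z\pm x)/\sqrt2$, the two covariance matrices are $\operatorname{diag}(\frac85,\frac25)$ and $\operatorname{diag}(\frac25,\frac85)$. Hence $M=\operatorname{diag}(\frac12,2)$ and $\Theta=\frac14\cdot\frac85+\frac25=\frac45$.

In both models each outcome is $\mathcal N(0,1)$. The printed dual and its estimator use only the outcomes, so the dual has the same value and the estimator has the same law in both. The dual cannot equal both $0$ and $4/5$, and the estimator cannot be consistent for both.

**Example 2** (The variance). In the second model above, each $\varphi_a^\star$ has mean $2/5$ and variance $8/5$, so $\sigma^2=16/5$. The printed formula is the variance of $\sum_a\varphi_a^\star\mathbf 1\{A=a\}$. At the equivalent optimizer $(\varphi_0^\star+t,\varphi_1^\star-t)$ it equals $8/5+t^2$, although such a shift leaves $\widehat\Theta$ unchanged.

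In the remaining examples the covariate is constant, so the printed and repaired duals agree. Also $P_0=P_1$, so $\Theta=0$ and $\varphi^\star=0$.

**Example 3** (The printed rate fails even for an exact solver). Let $P_0$ be uniform on $[0,1]$, and take training samples of equal size. Let $T$ be the increasing piecewise linear bijection of $[0,1]$ that interpolates their matched order statistics. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_z|T(z)-z|=O_{\mathbb P}(N^{-1/2})$. Put
$$\tilde\varphi_0(z)=z^2-2\int_0^zT,\qquad \tilde\varphi_1(z)=z^2-2\int_0^zT^{-1}.$$
Both functions are uniformly $O_{\mathbb P}(N^{-1/2})$. By Young's inequality the pair is pointwise feasible, with zero slack at matched points. It therefore solves the empirical dual exactly.

Lower $\tilde\varphi_0$ by $N^{-1/3}$ off the training points. The pair remains an exact solution, and its $L^2$ error is $O_{\mathbb P}(N^{-1/3})=o_{\mathbb P}(N^{-1/4})$. Yet $\sqrt N(\widehat\Theta-\Theta)=-N^{1/6}+O_{\mathbb P}(1)$.

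**Example 4** (It also fails for smooth conjugate potentials). Let $P_0=\mathcal N(0,1)$, $\omega=N^{1/6}$ and $f(z)=z^2/2+\cos(\omega z)/(2\omega^2)$, so that $\frac12\le f''\le\frac32$. With $f^*$ the convex conjugate, take $\hat\varphi_0=z^2-2f$ and $\hat\varphi_1=z^2-2f^*$. This pair is feasible, has no unused slack, and is bounded by $N^{-1/3}$. However, $f''\le\frac32$ gives $f(z)+f^*(z)-z^2\ge(z-f'(z))^2/3$, so
$$G(\hat v)\ \ge\ \frac{P_0\sin^2(\omega z)}{6\omega^2}\ \sim\ \frac{N^{-1/3}}{12}.$$
By Theorem 2(c), the limit (2) fails.

**Example 5** (A moment condition is needed). Let $P_0$ be Student's $t$ law with three degrees of freedom. Take $k_0(z)=|z|/P_0|z|-1$ and $k_1=0$. Then $k\in H$, but $(1+tk_0)P_0$ has infinite second moment. So $V(tk,0)=\infty$ for $0<t\le1$, and the value map is not differentiable along $H$.

## 6 CONCLUSION AND DISCUSSION

The repaired theorem has an analytic part and a statistical part. The value is convex and satisfies a Lipschitz bound, and its subgradients are dual optimizers, so uniqueness gives differentiability. The estimator is a sample mean minus the gap of the fitted dual, up to a negligible term, so root-$N$ inference holds exactly when that gap is $o_{\mathbb P}(N^{-1/2})$. As in [PIOT], learnability is a hypothesis, and we do not claim that it can be met in every dimension. We also do not treat the variant in which the assignment kernels are themselves optimized.

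## REFERENCES

[PIOT] *Partial Identification via Optimal Transport under Complex Constraints on Treatments and Potential Outcome Measures.* Manuscript.

M. Beiglböck, M. Goldstern, G. Maresch and W. Schachermayer. Optimal and better transport plans. *J. Funct. Anal.* 256, 2009.

M. Beiglböck, C. Léonard and W. Schachermayer. A general duality theorem for the Monge–Kantorovich transport problem. *Studia Math.* 209, 2012. arXiv:0911.4347.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, 2018.

S. Hundrieser, M. Klatt, T. Staudt and A. Munk. A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790, 2022.

J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49, 2021.

W. Ji, L. Lei and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.

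H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67, 1984.

S. Lin, Z. Gao, J. Blanchet and P. Glynn. Tightening causal bounds via covariate-aware optimal transport. arXiv:2502.01164, 2025.

T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52, 2024.

A. Moameni and R. Y. Temgoua. Uniqueness and dual attainment for constrained Monge–Kantorovich problems. arXiv:2612.49579, 2026.

F. Santambrogio. *Optimal Transport for Applied Mathematicians.* Birkhäuser, 2015.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

## A THE PROOF OF LEMMA 1

**Step 1 (Changing the marginals).** Given $\pi\in\Pi(k)$, put
$$\theta(s)=\min\Big\{1,\ 2\sum_a|k_a-k_a'|(s_a)\Big\}.$$
Since $1+k_a\ge\frac12$, the $a$-th marginal of $(1-\theta)\pi$ has density at most
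$$(1+k_a)\big(1-2|k_a-k'_a|\big)_+\le\big(1+k_a-|k_a-k_a'|\big)_+\le1+k_a' .$$
The missing parts of the marginals are thus nonnegative measures, each of mass $\pi\theta$. Let $\gamma$ be their product rescaled to that mass, with $\gamma=0$ if $\pi\theta=0$. Then $\pi'=(1-\theta)\pi+\gamma$ belongs to $\Pi(k')$.

The integral of $W$ depends only on the marginals, so $\gamma W=\pi(\theta W)+\langle w,k'-k\rangle$. Hence
$$|\pi'c-\pi c|+|\pi'h-\pi h|\ \le\ 2\pi(\theta W)+\langle w,k'-k\rangle\ \le\ C_0\|k-k'\|.\tag{3}$$
The last step is Cauchy–Schwarz, using that the marginals of $\pi$ are at most $\frac32P_a$. The constant $C_0$ depends only on $K$ and $w$.

**Step 2 (Restoring the constraints).** If $m=0$, we are done. Otherwise consider the convex set
$$B(k')=\{\beta:V(k',\beta)<\infty\}=\{\pi h-y:\pi\in\Pi(k'),\ y\in\mathcal Q\}.$$
By (S), $B(0)$ contains a closed ball of some radius $4\rho>0$ about the origin. Choose $\delta\le\rho$ with $2C_0\delta\le\rho$.

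By (3), every point of $B(0)$ is within $\rho$ of $B(k')$. So $\sup_{\beta\in B(k')}u\cdot\beta\ge3\rho$ for every unit vector $u$, and by separation $B(k')$ contains the ball of radius $2\rho$. On that ball the convex function $V(k',\cdot)$ is bounded in absolute value by $R=\sum_aP_aw_a+\delta\|w\|$. It is therefore $(2R/\rho)$-Lipschitz on the ball of radius $\rho$.

If $\pi$ is admissible for $V(k,0)$, then $\pi'$ is admissible for $V(k',\beta')$, where $\beta'=\pi'h-\pi h$ and $|\beta'|\le\rho$. Thus
$$V(k',\beta)\le\pi'c+\frac{2R}{\rho}|\beta-\beta'|\le\pi c+C\big(\|k-k'\|+|\beta|\big).$$
Take the infimum over $\pi$. It is finite because the preceding paragraph, applied to $k$, gives $0\in B(k)$. ∎

## B THE PROOF OF THEOREM 1

**Step 1 (A subgradient).** For bounded $k\in H$ and $\beta\in\mathbb R^m$, the convex function $t\mapsto V(tk,t\beta)$ is finite near $0$, by Lemma 1. So
$$p(k,\beta)=\lim_{t\downarrow0}\frac{V(tk,t\beta)-\Theta}{t}$$
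is finite. By convexity, $p$ is sublinear and $p\le V-\Theta$. By Lemma 1, $p(k,\beta)\le C(\|k\|+|\beta|)$.

Hahn–Banach gives a linear functional $\ell\le p$ with $\ell(k^\circ,0)=p(k^\circ,0)$. It is bounded, so by the Riesz theorem
$$\ell(k,\beta)=\langle\varphi,k\rangle-\Lambda\cdot\beta$$
for some $\varphi\in H$ and $\Lambda\in\mathbb R^m$. Add a constant to $\varphi_0$ so that $v=(\varphi,\Lambda)$ has $D(v)=\Theta$.

**Step 2 (The subgradient is feasible).** Let $\pi$ be any law with bounded marginal densities $1+k_a$, and let $y\in\mathcal Q$. Then
$$\pi c\ \ge\ V(k,\pi h-y)\ \ge\ \Theta+\langle\varphi,k\rangle-\Lambda\cdot(\pi h-y),$$
which says $\pi r_v\ge\Lambda\cdot y$. Scaling $y$ gives $\Lambda\cdot y\le0$, and taking $y=0$ gives $\pi r_v\ge0$.

Suppose some law with marginal densities $q_a$ charged $\{r_v<0\}$. For large $n$ we could condition it on $\{r_v<0,\ \max_aq_a(s_a)\le n\}$. The resulting law $\pi$ would have bounded marginal densities and $\pi r_v<0$, a contradiction. So $v$ is feasible. ∎

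## C THE PROOF OF THEOREM 2

**Step 1 (Uniqueness implies (S)).** Suppose that $0$ is not interior to the convex set $B(0)$ of Appendix A. Then some unit vector $u$ satisfies $u\cdot(\pi h-y)\ge0$ for all $\pi\in\Pi(0)$ and $y\in\mathcal Q$. Hence $u\cdot y\le0$ on $\mathcal Q$, and $\pi(u\cdot h)\ge0$ on $\Pi(0)$.

Theorem 1 used nothing about the cost except Assumption 1(i). Apply it to the cost $u\cdot h$ with no constraints. It gives potentials $\chi$, feasible for that cost, with $\sum_aP_a\chi_a\ge0$. Then $(\varphi^\star+\chi,\Lambda^\star+u)$ is a dual maximizer with a different multiplier, contrary to Assumption 1(ii).

**Step 2 (Differentiability).** Theorem 1 and uniqueness give $D(v^\star)=\Theta$. They also show that the derivative in each bounded direction $k^\circ$ is $\langle\varphi^\star,k^\circ\rangle$. By (1) and Lemma 1, for large $n$,
$$\langle\varphi^\star,k^n\rangle\ \le\ \frac{V(t_nk^n,0)-\Theta}{t_n}\ \le\ \frac{V(t_nk^\circ,0)-\Theta}{t_n}+C\|k^n-k^\circ\| .$$
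Let $n\to\infty$ and then $k^\circ\to k$. This proves (a).

**Step 3 (The identity).** By the definitions,
$$\widehat\Theta-\Theta=\frac1I\sum_{i,a}(\widehat P_{a,i}-P_a)\varphi^\star_a+\frac1I\sum_{i,a}(\widehat P_{a,i}-P_a)(\hat\varphi^{(i)}_a-\varphi^\star_a)-G_N .$$
The first term, multiplied by $\sqrt N$, converges to $\mathcal N(0,\sigma^2)$ by the ordinary CLT. Given the data outside fold $i$, the $(i,a)$ summand of the second term is centered, with variance $O(N^{-1})\|\hat\varphi^{(i)}-\varphi^\star\|^2$. Under the hypothesis of (c), Chebyshev's inequality makes it $o_{\mathbb P}(N^{-1/2})$. Therefore
$$U_N:=\sqrt N(\widehat\Theta-\Theta+G_N)\rightsquigarrow\mathcal N(0,\sigma^2).$$
So $\sqrt NG_N=o_{\mathbb P}(1)$ implies (2).

Conversely, (2) implies $\mathbb E[\arctan U_N-\arctan(U_N-\sqrt NG_N)]\to0$. The integrand is nonnegative and $U_N$ is tight, so $\sqrt NG_N=o_{\mathbb P}(1)$. Finally, $G(\hat v)\le\sum_a\|\hat\varphi_a-\varphi_a^\star\|_{L^2(P_a)}$ gives the consistency claim. This proves (c).

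For (b), it remains to show for each fold that $\|\hat\varphi-\varphi^\star\|=o_{\mathbb P}(1)$ and $G(\hat v)=o_{\mathbb P}(N^{-1/2})$.

**Step 4 (The Donsker alternative).** A Donsker class is totally bounded in the standard-deviation seminorm, and its empirical process is bounded in probability and asymptotically equicontinuous in that seminorm (van der Vaart & Wellner, 1996, §2.1.2). Comparing the training objectives of $\hat v$ and $v^\star$ gives
$$0\le G(\hat v)\le\sum_a(\widehat P^{\rm tr}_a-P_a)(\hat\varphi_a-\varphi^\star_a)+o_{\mathbb P}(N^{-1/2}).\tag{4}$$
In particular, $G(\hat v)=o_{\mathbb P}(1)$.

Take any deterministic sequence $v^n\in\mathcal V$ with $G(v^n)\to0$. Its centered potentials are relatively compact in $H$; let $f$ be a limit point. By (1), $V(tk,0)\ge\Theta+t\langle f,k\rangle$. Part (a) then gives $\langle f,k\rangle\le\langle\varphi^\star,k\rangle$ for all bounded $k\in H$, so $\|f-\varphi^\star\|=0$. Thus $\|\varphi^n-\varphi^\star\|\to0$ along every such sequence.

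It follows that $\|\hat\varphi-\varphi^\star\|=o_{\mathbb P}(1)$. Equicontinuity now makes the right side of (4) $o_{\mathbb P}(N^{-1/2})$.

**Step 5 (The rate alternative).** Since $\pi^\star r^\star=\Lambda^\star\cdot\pi^\star h\le0$, we have $r^\star(s)=0$ for $\pi^\star$-a.e. $s$. For almost every $s$ and all $t$, therefore,
$$\hat r(s_0,t)\ \ge\ \frac{|t-s'|^2}{2\lambda}+\hat r(s)-\varepsilon(s)|t-s'|\ \ge\ \hat r(s)-\frac\lambda2\,\varepsilon(s)^2 .$$
The infimum of the left side over $t$ is $0$, so $\hat r\le\lambda\varepsilon^2/2$ almost surely. Using $\hat\Lambda\cdot\pi^\star h=0$, we obtain
$$G(\hat v)=\pi^\star\hat r\ \le\ \frac\lambda2\,\pi^\star(\varepsilon^2)=o_{\mathbb P}(N^{-1/2}).$$
This proves (b). ∎
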